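# A SHORT PROOF OF GLYNN'S THEOREM ON ORTHOGONAL FUNCTION APPROXIMATION VIA SIMULATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

GLYNN (1989) estimates an objective function on $[0,\pi]$ by a cosine polynomial built from $n$ simulations. He shows that if the even periodic extension of the function has $p$ continuous derivatives, and the output has a continuous second moment, then the mean integrated square error is $o(n^{\gamma-1})$ for every $\gamma>1/(2p)$. We derive all four parts of his theorem from the closed form of the Dirichlet kernel. The proof uses no infinite series, no convergence theorem for Fourier expansions, and neither Parseval's identity nor the Riemann–Lebesgue lemma. The second moment need only be integrable. We also determine which endpoint conditions the rate requires, and give a short proof of the companion theorem on finite differences.

## 1. INTRODUCTION

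One way to optimize a stochastic system is to estimate its whole objective function by simulation and then minimize the estimate. This paper concerns the accuracy of the first step.

For each value of a scalar decision parameter $\theta$, a simulation produces a cost $X(\theta)$ under a distribution $P_\theta$. Write

$$\alpha(\theta)=E_\theta X(\theta),\qquad b(\theta)=E_\theta X^2(\theta).$$

The result announced in the abstract of GLYNN (1989) is his Theorem 6.4. It says that a cosine polynomial estimates $\alpha$ at a rate approaching $n^{-1/2}$ as the even periodic extension of $\alpha$ becomes smoother. We give a simpler proof. The main observation is that the integrated square bias is a single Dirichlet integral of the convolution $\alpha*\alpha$. Convolution turns $p$ derivatives into $2p$, and the denominator of the Dirichlet kernel costs one. The remaining $2p-1$ derivatives give exactly the exponent that the theorem needs.

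Section 2 states the theorem, compares the proof with earlier ones, and discusses the endpoints. Section 3 treats Glynn's other result on rates near $n^{-1/2}$, which concerns the derivative at one point. Proofs are in the Appendix. The proof of the main theorem comes first and does not depend on the other two.

## 2. ORTHOGONAL FUNCTION APPROXIMATIONS

### 2.1 The Estimator and Its Convergence Rate

Extend $\alpha$ from $[0,\pi]$ to an even function of period $2\pi$, and put

$$\langle x,y\rangle=\int_{-\pi}^{\pi}x(\theta)y(\theta)\,d\theta,\qquad \|x\|^2=\langle x,x\rangle .$$

Draw $U$ uniformly from $[0,\pi]$, simulate $X(U)$ under $P_U$, and form

$$\Lambda(m,\theta)=X(U)\Big(1+2\sum_{k=1}^m\cos kU\cos k\theta\Big).$$

The estimator $\alpha_n(\cdot)$ is the average of $n$ independent copies of $\Lambda(m_n,\cdot)$. Its variability is governed by

$$v_m=EX^2(U)+2\sum_{k=1}^m EX^2(U)\cos^2kU .$$

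Below, $\lambda$ is Lebesgue measure and $\Rightarrow$ is convergence in distribution.

(2.1) **THEOREM.** Let $p\ge1$ be an integer and $m_n=\lfloor n^{1/(2p)}\rfloor$. Assume that $b$ is integrable on $[0,\pi]$ and that the extended function $\alpha$ is $p$ times continuously differentiable. Then, for every $\gamma>1/(2p)$ and $\varepsilon>0$:

a) $v_m/m\to\pi^{-1}\int_0^\pi b(\theta)\,d\theta$ as $m\to\infty$,

b) $E\|\alpha_n-\alpha\|^2=O(n^{1/(2p)-1})$, so that $n^{1-\gamma}E\|\alpha_n-\alpha\|^2\to0$ as $n\to\infty$,

c) $n^{(1-\gamma)/2}\|\alpha_n-\alpha\|\Rightarrow0$ as $n\to\infty$,

d) $\lambda\{\theta\in[0,\pi]:|\alpha_n(\theta)-\alpha(\theta)|\ge\varepsilon n^{(\gamma-1)/2}\}\Rightarrow0$ as $n\to\infty$.

This contains Theorem 6.4 of GLYNN (1989). There $b$ is continuous, and the remark after the statement specifies that the first $p$ derivatives of $\alpha$ vanish at $0$ and $\pi$. The extension is then $p$ times continuously differentiable.

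Apart from the orthogonality of the cosines, the one fact from Fourier analysis that we use is

$$D_m(t)\triangleq1+2\sum_{k=1}^m\cos kt=\frac{\sin((m+\frac12)t)}{\sin(t/2)}. \tag{2.2}$$

To check it, multiply by $\sin(t/2)$; the sum telescopes.

### 2.2 Comparison With Earlier Proofs

Glynn obtains a) by approximating $b$ with step functions and estimating the resulting oscillatory integrals interval by interval. For b), he quotes a convergence theorem for Fourier series and a bound on their uniform truncation error.

The simplest earlier route known to us is the standard calculation for projection estimators, which goes back to ČENCOV (1962). See EFROMOVICH (1999) and TSYBAKOV (2009) for statistical versions, and KRIEG (2019), Lemma 1, for a Monte Carlo version. Adapted to the present problem, it uses Parseval's identity to write the square bias as a tail of the series of squared coefficients, and then bounds that tail. Part a) follows from the double-angle formula, the Riemann–Lebesgue lemma, and Cesàro averaging.

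That route is brief because two theorems do the analytic work. The Riemann–Lebesgue lemma is what Glynn's step-function calculation in effect proves. Parseval's identity contains the assertion that the bias tends to zero. Our proof dispenses with both theorems and with estimates of individual coefficients. With every step included, it is about as long as the standard argument with those two theorems left unproved. This is the sense in which it is simpler: a reader who takes both for granted will save prerequisites rather than lines. (Parseval's identity also gives the finer square bias bound $o(m^{-2p})$, which Theorem 2.1 does not need.)

The individual devices are classical. Passing to a self-convolution is familiar from proofs of Plancherel's theorem; see RUDIN (1987), Chapter 9. Dividing out a simple zero underlies Dini's test and the convergence proof of CHERNOFF (1980), and the integral formula we use for the quotient is Hadamard's. Our contribution is to combine them so that one integral gives both convergence and its rate.

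### 2.3 Endpoint Conditions

Without its accompanying remark, Glynn's statement could be read as asking for smoothness on $[0,\pi]$ only. The next result settles that reading too.

(2.3) **PROPOSITION.** Keep the assumptions of Theorem 2.1 on $p$, $m_n$ and $b$. Suppose only that $\alpha$ is $p$ times continuously differentiable on $[0,\pi]$, with one-sided derivatives at the ends. If

$$\alpha^{(j)}(0)=\alpha^{(j)}(\pi)=0\quad\text{for every odd } j \text{ with } 1\le j\le p-2, \tag{2.4}$$

then a)–d) hold. Otherwise b) and c) fail for $\gamma=1/p$.

Thus no endpoint condition is needed for $p=1$ or $p=2$. For $p\ge3$, the example $\alpha(\theta)=\theta$ shows that one is unavoidable. The reason is the well-known boundary effect of cosine expansions; see EFROMOVICH (1999).

## 3. FINITE-DIFFERENCE ESTIMATORS

We turn to the estimation of $\alpha'(\theta_0)$. Fix an integer $m\ge1$, let $\sigma^2(\theta)=\mathrm{var}_\theta X(\theta)$, and assume:

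(3.1)

i) the law of $X(\theta)$ converges weakly to that of $X(\theta_0)$ as $\theta\to\theta_0$,

ii) $\sigma^2(\theta)\to\sigma^2(\theta_0)<\infty$ as $\theta\to\theta_0$,

iii) $\alpha$ is $m$ times continuously differentiable near $\theta_0$.

Glynn's estimator uses mutually independent replicates $X_i(\theta_0+\ell h)$. It can be written

$$\alpha_5(h,n)=\frac1{nh}\sum_{i=1}^n\sum_{\ell=0}^m w_\ell X_i(\theta_0+\ell h),\qquad w_\ell=(-1)^{\ell-1}\sum_{k=\max(\ell,1)}^m\binom k\ell\frac1k .$$

(3.2) **THEOREM.** Under (3.1), let $n^{1/(2m)}h_n\to h>0$ and put $\chi_m=\sum_{\ell=0}^m w_\ell^2$. Then, as $n\to\infty$,

$$n^{\frac12-\frac1{2m}}\big(\alpha_5(h_n,n)-\alpha'(\theta_0)\big)\Rightarrow\frac{\sigma(\theta_0)\sqrt{\chi_m}}{h}\,N(0,1).$$

This is Theorem 2.13 of GLYNN (1989), with the exponent $(m-1)/(2m)$ that appears in his proof. In place of his power series calculation we use the Gregory–Newton interpolation basis; see SHI et al. (2021) for the interpolation view of such formulas. In place of Lindeberg's condition we use quantile coupling, in the manner of MALLOWS (1972) and BICKEL and FREEDMAN (1981). Neither device is new.

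## APPENDIX

**Proof of Theorem 2.1.** For a), the double-angle formula gives

$$\frac1m\Big(1+2\sum_{k=1}^m\cos^2kU\Big)=1+\frac{1+D_m(2U)}{2m}.$$

The left side lies in $[0,3]$. The right side tends to $1$ almost surely, since $|D_m(2U)|\le1/\sin U$ by (2.2). Multiplying by $X^2(U)$ and applying dominated convergence gives $v_m/m\to EX^2(U)$, which is a).

For b), let $s_m(\theta)=E\Lambda(m,\theta)$. Conditioning on $U$, and using that $\alpha$ is even and periodic, we have

$$s_m(\theta)=\frac1{2\pi}\int_{-\pi}^{\pi}\alpha(u)\Big(1+2\sum_{k=1}^m\cos ku\cos k\theta\Big)du=\frac1{2\pi}\int_{-\pi}^{\pi}\alpha(t-\theta)D_m(t)\,dt .$$

The first integral shows that $s_m$ is the orthogonal projection of $\alpha$ on the span of $1,\cos\theta,\dots,\cos m\theta$. Orthogonality also gives $E\|\Lambda(m,\cdot)\|^2=2\pi v_m$. Split the mean square error at each $\theta$ into variance and square bias, bound the variance of $\Lambda$ by its second moment, and integrate:

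$$E\|\alpha_n-\alpha\|^2\le\frac{2\pi v_{m_n}}n+\|\alpha-s_{m_n}\|^2 . \tag{A.1}$$

Let $(\alpha*\alpha)(t)=\int_{-\pi}^{\pi}\alpha(\theta)\alpha(t-\theta)\,d\theta$, and set

$$q(t)=\|\alpha\|^2-(\alpha*\alpha)(t),\qquad g(t)=\frac{q(t)}{\sin(t/2)} .$$

Since $\int_{-\pi}^{\pi}D_m(t)\,dt=2\pi$, the second integral for $s_m$ and (2.2) give

$$\begin{aligned}\|\alpha-s_m\|^2=\|\alpha\|^2-\langle\alpha,s_m\rangle&=\frac1{2\pi}\int_{-\pi}^{\pi}q(t)D_m(t)\,dt\\&=\frac1{2\pi}\int_{-\pi}^{\pi}g(t)\sin\big((m+\tfrac12)t\big)\,dt .\end{aligned} \tag{A.2}$$

Each factor of the convolution can be differentiated $p$ times, so $q$ has $2p$ continuous derivatives. Since $q(0)=0$,

$$g(t)=\frac{t}{\sin(t/2)}\int_0^1q'(ut)\,du, \tag{A.3}$$

so $g$ has $2p-1$ continuous derivatives on $(-2\pi,2\pi)$. Integrate by parts $2p-1$ times in (A.2). The boundary terms cancel, because the derivatives of $g$ and the trigonometric factors all change sign under $t\mapsto t+2\pi$. Hence

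$$\|\alpha-s_m\|^2=O(m^{1-2p}). \tag{A.4}$$

By a) and (A.4), both terms in (A.1) are $O(n^{1/(2p)-1})$. This proves b).

Part c) follows from b) by Markov's inequality. The measure in d) is at most $\varepsilon^{-2}n^{1-\gamma}\|\alpha_n-\alpha\|^2$, so d) follows from c). ∎

**Proof of Proposition 2.3.** Assume (2.4). Differentiability was used above only to obtain (A.4), so it suffices to recover that bound.

By symmetry, the one-sided derivatives of even order of the extension agree at multiples of $\pi$. Those of odd order at most $p-2$ agree by (2.4). Since $\alpha^{(p-1)}$ is piecewise continuously differentiable, the distributional derivative $\alpha^{(p)}$ is a finite signed measure on the circle. So is $q^{(2p)}=-\alpha^{(p)}*\alpha^{(p)}$. Thus $q^{(2p-1)}$ may be taken to have locally bounded variation.

The integral in (A.3) has derivative of order $2p-2$ equal to

$$\int_0^1u^{2p-2}q^{(2p-1)}(ut)\,du .$$

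Its variation on any interval $[-a,a]$ is at most that of $q^{(2p-1)}$. Hence $g^{(2p-2)}$ has bounded variation on $[-\pi,\pi]$, and the lower derivatives of $g$ are absolutely continuous there. Perform the first $2p-2$ integrations by parts in (A.2) as before, and the last in the Stieltjes sense. This gives (A.4).

Now suppose that (2.4) fails, and let $j$ be the least odd index at which it does. Apply the identity

$$\int_0^\pi f(\theta)\cos k\theta\,d\theta=k^{-2}\Big[(-1)^kf'(\pi)-f'(0)-\int_0^\pi f''(\theta)\cos k\theta\,d\theta\Big]$$

to $f=\alpha,\alpha'',\dots,\alpha^{(j-1)}$ in turn. Since $j+2\le p$, one more integration by parts shows that the final integral is $O(1/k)$. Therefore

$$\int_0^\pi\alpha(\theta)\cos k\theta\,d\theta=\pm k^{-j-1}\big[(-1)^k\alpha^{(j)}(\pi)-\alpha^{(j)}(0)+O(1/k)\big].$$

The bracket has a nonzero limit along the even integers or along the odd integers. Choose $k\in\{m_n+1,m_n+2\}$ of that parity. Since $\alpha_n$ is orthogonal to $\cos k\theta$, the Cauchy–Schwarz inequality gives a constant $\delta>0$ such that, for all large $n$,

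$$\|\alpha_n-\alpha\|\ge\delta m_n^{-j-1}\ge\delta m_n^{1-p}\ge\delta n^{(1-p)/(2p)} .$$

This holds for every outcome of the simulation, and it rules out b) and c) for $\gamma=1/p$. ∎

**Proof of Theorem 3.2.** Let $\Delta f(x)=f(x+1)-f(x)$. Expanding $\Delta^k$ shows that

$$\sum_{\ell=0}^mw_\ell f(\ell)=\sum_{k=1}^m\frac{(-1)^{k-1}}k\,\Delta^kf(0).$$

For $f(x)=\binom xj$ with $1\le j\le m$, Pascal's rule leaves only the term $k=j$. The sum is then $(-1)^{j-1}/j=f'(0)$. For constant $f$ it is zero. By linearity it equals $f'(0)$ for every polynomial of degree at most $m$. Applying this to the Taylor polynomial of $x\mapsto\alpha(\theta_0+h_nx)$ gives

$$E\alpha_5(h_n,n)=\alpha'(\theta_0)+o(h_n^{m-1}). \tag{A.5}$$

Let $F_\theta$ be the distribution function of $X(\theta)$, let $V$ be uniform on $(0,1)$, and put $\xi_\theta=\xi_\theta(V)=F_\theta^{-1}(V)-\alpha(\theta)$. Weak convergence implies convergence of quantile functions at every continuity point of the limiting quantile function (VAN DER VAART (1998), Lemma 21.2). Thus $\xi_\theta\to\xi_{\theta_0}$ almost surely as $\theta\to\theta_0$. By (3.1) ii) and Fatou's lemma, applied to the nonnegative variables $2\xi_\theta^2+2\xi_{\theta_0}^2-(\xi_\theta-\xi_{\theta_0})^2$, we get $E(\xi_\theta-\xi_{\theta_0})^2\to0$.

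Generating the replicates by inversion from independent uniforms $V_{i\ell}$ does not change the law of the estimator. We then have

$$\sqrt n\,h_n\big(\alpha_5(h_n,n)-E\alpha_5(h_n,n)\big)=n^{-1/2}\sum_{i=1}^n\sum_{\ell=0}^mw_\ell\,\xi_{\theta_0+\ell h_n}(V_{i\ell}).$$

Replacing each $\xi_{\theta_0+\ell h_n}$ by $\xi_{\theta_0}$ changes the right side by a variable with mean square

$$\sum_{\ell=0}^m w_\ell^2\,E(\xi_{\theta_0+\ell h_n}-\xi_{\theta_0})^2\to0 .$$

After the replacement, the i.i.d. central limit theorem gives the limit $\sigma(\theta_0)\sqrt{\chi_m}\,N(0,1)$. Since $\sqrt n\,h_n^m$ is bounded, (A.5) lets us center at $\alpha'(\theta_0)$. Dividing by $n^{1/(2m)}h_n\to h$ completes the proof. ∎
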